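# The best constant in the universal lower bound for the kernel estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be the kernel estimate computed from $n$ i.i.d. observations with density $f$ on the real line. The smoothing factor $h>0$ and the absolutely integrable kernel $K$ are nonrandom and otherwise arbitrary. We prove that
$$\inf_{K,h,f}E\Big(\int|f_n-f|\Big)\ge\frac1{2\sqrt n}\qquad\text{for all }n\ge1 .$$
Equality holds at $n=1$, so $1/2$ is the largest constant valid for all $n$. It replaces the constant $1/\sqrt{528}$ of Devroye (1989). We also show that, as $n\to\infty$, the lower and upper limits of $\sqrt n$ times the infimum lie between $1.236$ and $2.03$.

**Keywords:** density estimation, kernel estimate, $L_1$ error, sharp inequalities, binomial distribution, characteristic function.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be i.i.d. real random variables with density $f$. We ask how small the expected $L_1$ error of the kernel estimate
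$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)$$
(Rosenblatt, 1956; Parzen, 1962) can be. The number $h>0$ and the real, absolutely integrable function $K$ are nonrandom, but they may depend on $n$ and $f$. The kernel need not be nonnegative or symmetric, and it need not integrate to one. Our main result is the following.

**Theorem 1.** *For every $n\ge1$,*
$$\inf_{K,h,f}E\Big(\int|f_n-f|\Big)\ge\frac1{2\sqrt n}.$$
*For $n=1$, equality is attained when $h=1$, $f$ is uniform on $[0,1]$ and $K$ is uniform on $[-\frac12,\frac12]$. Hence no constant larger than $1/2$ is valid for all $n$.*

Devroye (1989) proved this inequality with $1/\sqrt{528n}$ on the right, and stated the asymptotic bound $(1+o(1))/(16\sqrt n)$. We know of no later improvement in this generality. By Theorem 1, an expected error of at most $\varepsilon$ requires at least $1/(4\varepsilon^2)$ observations, which is 132 times the number required by the earlier inequality. The bound is not attained for large $n$. In Section 3 we raise the asymptotic constant from $1/16$ to $1.236$ and show that it cannot exceed $2.03$.

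Larger lower bounds are known under additional restrictions. For kernels that are symmetric densities, the error is at least of order $n^{-2/5}$ (Devroye and Penrod, 1984; Devroye and Györfi, 1985). Bounds that depend on $f$ were given by Watson and Leadbetter (1963) in $L_2$ and by Devroye (1988) in $L_1$. With signed kernels the order $n^{-1/2}$ can be reached when the characteristic function of $f$ has compact support; see Devroye and Györfi (1985), Devroye (1992) and, for $L_2$, Chacón, Montanero and Nogales (2007).

From Devroye (1989) we take the idea of working at a frequency where the characteristic function has a prescribed modulus. That paper takes a Fourier transform of the error and then bounds the resulting sample mean. We bound the sample mean at each $x$ before integrating, and we treat bias and variation together. This proves Theorem 1 for $n\ge4$. The cases $n\le3$ are settled by a separate argument based on the quartiles of $f$.

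## 2. Proof of Theorem 1

We absorb $h$ into $K$. Write $\|\cdot\|$ for the $L_1$ norm, $F$ and $\phi$ for the distribution function and the characteristic function of $X$, and
$$\Delta_y(x)=f(x)-K(x-y),\qquad J_n=E\|f_n-f\|=\frac1nE\Big\|\sum_{i=1}^n\Delta_{X_i}\Big\| .$$
In the example of Theorem 1, $\|\Delta_y\|=2|y-\frac12|$ for $y\in[0,1]$, so $J_1=\frac12$. It remains to prove the inequality.

### Sample sizes one, two and three

**Lemma 1.** *Let $0<p\le\frac12$, and let $a\le b$ satisfy $F(a)=p$, $F(b)=1-p$. Let $g$ and $g'$ be the conditional densities of $X$ given $X\le a$ and given $X>b$. Then*
$$\|f-K*g\|+\|f-K*g'\|\ge2(1-p).$$

**Proof.** Since convolution is commutative,
$$(f-K*g)*g'-(f-K*g')*g=f*g'-f*g .$$
It is therefore enough to show that $\|f*g'-f*g\|\ge2(1-p)$. Let $X,Y,Y'$ be independent with densities $f,g,g'$, and put $\theta=P(Y+Y'>a+b)$. Splitting at $X=a$ gives $P(X+Y'>a+b)=p\theta+1-p$. Splitting at $X=b$ gives $P(X+Y>a+b)=p\theta$. The two probabilities differ by $1-p$. □

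**Lemma 2.** *If $y<y'$, then $\|\Delta_y+\Delta_{y'}\|\ge4(F(y')-F(y))-2$.*

**Proof.** Let $w=1$ on $[y,y')$, and extend $w$ to the line by $w(x+y'-y)=-w(x)$. Then
$$\int w(x)\big(K(x-y)+K(x-y')\big)\,dx=\int K(z)\big(w(z+y)+w(z+y')\big)\,dz=0 .$$
Hence $\|\Delta_y+\Delta_{y'}\|\ge2\int wf\ge2\big(2(F(y')-F(y))-1\big)$. □

Cut the line into consecutive intervals $I_1,\dots,I_4$, each of probability $\frac14$. Let $g_i$ be the conditional density of $X$ on $I_i$, and put
$$e_i=f-K*g_i=E(\Delta_X\mid X\in I_i),\qquad [ij]=\|e_i+e_j\|,\qquad[ijk]=\|e_i+e_j+e_k\|.$$
Let $S=\Delta_Y+\Delta_{Y'}$, where $Y$ and $Y'$ are independent with densities $g_1$ and $g_4$. Note that $E(F(Y')-F(Y))=\frac34$. Lemma 1 with $p=\frac14$ and $p=\frac12$, and Lemma 2, give
$$\|e_1\|+\|e_4\|\ge\tfrac32,\qquad[12]+[34]\ge2,\qquad E\|S\|\ge1.\tag{1}$$
In each of the next three cases we condition on the intervals that contain the observations and apply Jensen's inequality.

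For $n=1$, we have $4J_1\ge\sum_i\|e_i\|\ge[12]+[34]\ge2$.

For $n=2$, we leave the pairs with one point in $I_1$ and one in $I_4$ unaveraged. This gives
$$16J_2\ge\sum_i\|e_i\|+[12]+[34]+[13]+[24]+E\|S\| .$$
Now $\|e_3\|+[13]\ge\|e_1\|$ and $\|e_2\|+[24]\ge\|e_4\|$. By (1), $16J_2\ge3+2+1$. Thus $J_2\ge\frac38>1/(2\sqrt2)$.

For $n=3$, the quantity $192J_3$ is at least the sum of $[ijk]$ over the 64 ordered triples. A triple with one, two or three distinct indices occurs in 1, 3 or 6 orders, respectively. The same bound holds with $[124]$ and $[134]$ replaced by $E\|S+e_2\|$ and $E\|S+e_3\|$, since for these triples we may average over the middle observation only. The triangle inequality yields
$$\begin{aligned}
6E\|S+e_2\|+6E\|S+e_3\|+2[223]+2[233]&\ge6E\|2S+e_2+e_3\|+6[23]\ge12E\|S\|,\\
3\big([112]+[122]+[334]+[344]\big)&\ge9\big([12]+[34]\big),\\
[111]+\big(3[113]+[333]\big)+3\big([114]+[123]+[234]\big)&\ge(3+6+9)\|e_1\|,\\
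[444]+\big(3[244]+[222]\big)+3\big([144]+[123]+[234]\big)&\ge(3+6+9)\|e_4\| .
\end{aligned}$$
In the last two lines we used $(2e_1+e_4)+(e_1+e_2+e_3)-(e_2+e_3+e_4)=3e_1$ and its mirror image. Taken together, the four lines use no term more often than it occurs. By (1), $192J_3\ge12+18+27=57$. Thus $J_3\ge\frac{19}{64}>1/(2\sqrt3)$.

### Sample sizes four and above

We need an inequality for the binomial distribution. Berend and Kontorovich (2013) give sharp bounds for the mean absolute deviation about the mean, but here the centre must be arbitrary.

**Lemma 3.** *Let $n\ge4$ and $0\le c\le1$. Put $q=\frac12-\frac c4$ and $v=4q(1-q)=1-\frac{c^2}4$. If $N$ is binomial $(n,q)$, then for every real $a$,*
$$E|N-a|\ge\Big|\frac{\sqrt n\,v}3+\frac{c(nq-a)}{\sqrt n}\Big| .\tag{2}$$

**Proof.** The left side is linear in $a$ between consecutive integers and has slope $\pm1$ outside $[0,n]$. The right side is convex, with Lipschitz constant less than one. So we may assume that $a=k\in\{0,\dots,n\}$. Put $d=nq-k$.

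*Step 1: a Fourier bound.* Let $\chi(s)=1-q+qe^{is}$, so that $|\chi(s)|^2=1-v\sin^2(s/2)$. For even $m\ge2$ define
$$A_m(v)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-|\chi(s)|^m}{1-\cos s}\,ds=\frac1\pi\int_0^{\pi/2}\frac{1-(1-v\sin^2\theta)^{m/2}}{\sin^2\theta}\,d\theta .$$
This is a concave function of $v\in[0,1]$. In particular,
$$A_4=v-\tfrac14v^2,\qquad A_6=\tfrac32v-\tfrac34v^2+\tfrac3{16}v^3,\qquad A_8=2v-\tfrac32v^2+\tfrac34v^3-\tfrac5{32}v^4 .$$
For even $n$ put $B_n=A_n$ and $R=|\chi|^n$. For odd $n$ put $B_n=\frac12(A_{n-1}+A_{n+1})$ and $R=\frac12(|\chi|^{n-1}+|\chi|^{n+1})$. In both cases $R$ is a cosine polynomial of degree at most $\lceil n/2\rceil$, and $R\ge|\chi|^n$. Therefore
$$Q(s)=\frac{R(s)-E\cos((N-k)s)}{1-\cos s}$$
is a nonnegative cosine polynomial of degree less than $M=\max(k,n-k)$. A Taylor expansion gives $Q(0)=E(N-k)^2-nq(1-q)=d^2$.

For an integer $j$, the mean of $(1-\cos js)/(1-\cos s)$ over a period is $|j|$. So the mean of $Q$ is $E|N-k|-B_n(v)$. This mean is also the average of $Q$ over the points $2\pi l/M$, $0\le l<M$, and is therefore at least $Q(0)/M$. (This is Fejér's inequality for nonnegative trigonometric polynomials.) Set $D_n(v)=B_n(v)-\sqrt n\,v/3$. By concavity, and since $v=(1-c^2)\cdot1+c^2\cdot\frac34$,
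$$E|N-k|-\frac{\sqrt n\,v}3\ge(1-c^2)D_n(1)+c^2D_n(\tfrac34)+\frac{d^2}{M}.\tag{3}$$

*Step 2: the size of $D_n$.* The substitution $y=\sqrt m\tan\theta$ gives
$$\frac{A_m(v)}{\sqrt m}=\frac1\pi\int_0^\infty\Big[1-\exp\Big(-\frac12\int_{1-v}^1\frac{my^2}{m+\lambda y^2}\,d\lambda\Big)\Big]\frac{dy}{y^2},$$
which increases with $m$. For $n\ge9$ we have $\frac12(\sqrt{n-1}+\sqrt{n+1})\ge0.998\sqrt n$, and so $B_n(v)\ge0.998\sqrt{n/8}\,A_8(v)$. Since $A_8(1)=\frac{35}{32}$ and $A_8(\frac34)>0.9232$, it follows that
$$D_n(1)>0,\qquad D_n(\tfrac34)\ge0.075\sqrt n\ge\frac{n-1}{4n}\qquad(n\ge9).\tag{4}$$
For $4\le n\le8$, the numbers $s_0=D_n(1)$ and $s_1=D_n(\frac34)-D_n(1)$ are computed from the three polynomials above. They are listed in Table 1 and are all positive. Thus (3) gives $E|N-k|\ge\sqrt n\,v/3$ for all $n\ge4$.

*Step 3: conclusion.* If $d\le0$, the right side of (2) is at most $\max(\sqrt n\,v/3,|d|)$. Then (2) follows from Step 2 and Jensen's inequality.

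If $k=0$, then $E|N-k|=nq$. Now (2) reduces to $\sqrt n\ge\frac43(1-q)+c=\frac13(2+4c)$, which holds because $n\ge4$.

There remains the case $d>0$, $k\ge1$. Here $M\le n-1$, and we must show that the right side of (3) is at least $cd/\sqrt n$. For $n\ge9$ this follows from (4) and
$$\frac{cd}{\sqrt n}\le\frac{n-1}{4n}\,c^2+\frac{d^2}{n-1}.$$
For $4\le n\le8$, note that $0<nc+4d=2n-4k\le2n-4$. With $\tau=s_0/(2n-4)^2$ we thus have $s_0\ge\tau(nc+4d)^2$, and
$$s_0+s_1c^2+\frac{d^2}{n-1}-\frac{cd}{\sqrt n}\ge\gamma_1c^2+\gamma_2d^2-\gamma_3cd,$$
where
$$\gamma_1=s_1+n^2\tau,\qquad\gamma_2=\frac1{n-1}+16\tau,\qquad\gamma_3=\frac1{\sqrt n}-8n\tau .$$
Table 1 shows that $4\gamma_1\gamma_2>\gamma_3^2$, so the quadratic form is nonnegative. □

**Table 1** (entries rounded to the last digit shown)

| $n$ | $s_0$ | $s_1$ | $4\gamma_1\gamma_2$ | $\gamma_3^2$ |
|---|---|---|---|---|
| 4 | 0.08333 | 0.02604 | 0.1823 | 0.1111 |
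| 5 | 0.09839 | 0.03839 | 0.1254 | 0.1142 |
| 6 | 0.12100 | 0.04885 | 0.1077 | 0.1008 |
| 7 | 0.13371 | 0.05758 | 0.0926 | 0.0919 |
| 8 | 0.15094 | 0.06517 | 0.0844 | 0.0821 |

For an integrable random variable $W$, let $\overline W_n$ denote the mean of $n$ independent copies. The next proof reduces $W$ to a two-valued variable. Mattner (2003) used a reduction to the binomial case to find sharp lower bounds for the mean absolute deviation of a sample mean.

**Lemma 4.** *Let $n\ge4$. Let $W$ and $G$ be random variables with $E|W|<\infty$, $|G|\le1$ and $EG=c/2$, where $|c|\le1$. Then*
$$\big|E\big(W(2c-G)\big)\big|\le\tfrac32\sqrt n\,E|\overline W_n| .$$

**Proof.** Replacing $G$ by $-G$ if necessary, assume that $c\ge0$. Let $\xi\in\{0,1\}$ satisfy $P(\xi=1\mid W,G)=(1-G)/2$. Then $E\xi=q=\frac12-\frac c4$. Write $E(W\mid\xi)=\alpha+\beta\xi$. We have
$$E\big(W(2c-G)\big)=E\big(W(\tfrac32c+2(\xi-q))\big)=\tfrac32c(\alpha+\beta q)+2\beta q(1-q).$$
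Take $n$ independent copies of $(W,\xi)$ and condition on the $\xi$'s. This gives $E|\overline W_n|\ge E|\alpha+\beta N/n|$, where $N$ is binomial $(n,q)$.

If $\beta=0$, the claim is immediate. Otherwise put $a=-n\alpha/\beta$. The last display then equals $\frac{3\beta}{2n}\big(c(nq-a)+nv/3\big)$, while $E|\overline W_n|\ge\frac{|\beta|}nE|N-a|$. Lemma 3 finishes the proof. □

Now put $W_x=\Delta_X(x)$, so that $J_n=\int E|\overline{(W_x)}_n|\,dx$. Suppose that $\phi(t)=\rho e^{i\omega}$ with $\rho>0$, and define
$$c_x=\cos(tx-\omega),\qquad G_{t,x}=\cos(t(x-X)).$$
Then $EG_{t,x}=\rho c_x$. By Fubini's theorem,
$$\int f(x)c_x\,dx=\rho,\qquad\int f(x)\,EG_{t,x}\,dx=\rho^2,$$
$$\frac1\rho\,E\int K(x-X)c_x\,dx=\int K(z)\cos(tz)\,dz=E\int K(x-X)G_{t,x}\,dx .$$
The terms involving the kernel cancel, and we obtain
$$\int E\Big(W_x\Big(\frac{c_x}\rho-G_{t,x}\Big)\Big)dx=1-\rho^2.\tag{5}$$
The function $\phi$ is continuous, equals one at the origin and vanishes at infinity. So we can choose $t$ with $\rho=\frac12$. Applying Lemma 4 at each $x$ in (5) gives $\frac34\le\frac32\sqrt n\,J_n$ for $n\ge4$. This completes the proof of Theorem 1. □

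## 3. An asymptotic bound

For large $n$ we can do better by using two frequencies and the central limit theorem. The next result locates the asymptotic constant within a factor $1.65$. We have not determined its exact value.

**Theorem 2.** *Let $L_n=\inf_{K,h,f}E\big(\int|f_n-f|\big)$. Then*
$$1.236<\sqrt{\frac{24}{5\pi}}\le\liminf_{n\to\infty}\sqrt n\,L_n\le\limsup_{n\to\infty}\sqrt n\,L_n<2.03 .$$

We shall use the following known inequality (Devroye and Györfi, 1985; Devroye, 1989, Lemma 1). If $Y_1,\dots,Y_n$ are i.i.d. and integrable with mean zero, then $E|\sum_iY_i|\ge\sqrt{n/8}\,E|Y_1|$. Together with $|EW|\le E|\overline W_n|$, it gives
$$E|W|\le(1+2\sqrt{8n})\,E|\overline W_n|.\tag{6}$$

**Lemma 5.** *Given $b,\varepsilon>0$, there is an $n_0$ such that, for all $n\ge n_0$ and all $W,G$ with $E|W|<\infty$, $|G|\le2$ and $\operatorname{Var}G\le b^2$,*
$$|\operatorname{Cov}(W,G)|\le(1+\varepsilon)\,b\sqrt{\pi n/2}\;E|\overline W_n| .$$

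**Proof.** Let $(W_i,G_i)$ be independent copies of $(W,G-EG)$, and put $U=n^{-1/2}\sum_{i=2}^nG_i$. Fix $\eta>0$ and let $H(u)=2\Phi(u/\eta)-1$, where $\Phi$ is the standard normal distribution function. Since $|H|\le1$, symmetry and Taylor's formula give
$$E|\overline W_n|\ge\Big|E\Big(W_1H\Big(U+\frac{G_1}{\sqrt n}\Big)\Big)\Big|=\Big|EW\cdot EH(U)+\frac{\operatorname{Cov}(W,G)}{\sqrt n}EH'(U)+O\Big(\frac1n\Big)E|W|\Big| .$$
All derivatives of $H$ are bounded, and $|G_i|\le4$. Lindeberg's replacement argument therefore gives, uniformly in the law of $G$,
$$EH(U)=o(1),\qquad EH'(U)=\sqrt{\frac{2/\pi}{\eta^2+\operatorname{Var}U}}+o(1)\ge\sqrt{\frac{2/\pi}{\eta^2+b^2}}+o(1).$$
By $|EW|\le E|\overline W_n|$ and (6), the first and third terms of the expansion are $o(1)E|\overline W_n|$, uniformly in the law of $(W,G)$. Taking $\eta$ small proves the lemma. □

**Proof of Theorem 2.** Fix a small $r>0$. Let $T$ be the largest number with $|\phi(T)|=r$, so that $|\phi|\le r$ on $[T,\infty)$.

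We first bound $|\phi(t)|$ for $t\ge T/2$, by an argument of the type used by Boas and Kac (1945). Let $j=\lceil r^{-1/2}\rceil$ and $\omega=\arg\phi(t)$. The Fejér kernel is nonnegative, and $|\phi(kt)|\le r$ for $k\ge2$. Hence
$$0\le E\Big(1+2\sum_{k=1}^{j-1}\Big(1-\frac kj\Big)\cos k(tX-\omega+\pi)\Big)\le1-2\Big(1-\frac1j\Big)|\phi(t)|+jr .$$
Thus $|\phi|\le\kappa$ on $[T/2,\infty)$, where $\kappa=(1+jr)/(2-2/j)$. The number $\kappa$ depends only on $r$, exceeds $r$, and tends to $\frac12$ as $r\to0$.

Since $\int|EW_x|\,dx\le J_n$, identity (5) implies
$$1-|\phi(t)|^2\le\frac{J_n}r-\int\operatorname{Cov}(W_x,G_{t,x})\,dx\qquad\text{whenever }|\phi(t)|\ge r .$$
Let $s$ be the largest point of $[0,T/2]$ with $|\phi(s)|\ge r$. For $0<\lambda\le1$ put $G_x=G_{T,x}+\lambda G_{s,x}$. Then
$$1-r^2+\lambda\big(1-|\phi(s)|^2\big)\le\frac{2J_n}r+\int|\operatorname{Cov}(W_x,G_x)|\,dx.\tag{7}$$
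With $Z=x-X$, we also have
$$G_x^2=\tfrac12(1+\lambda^2)+\tfrac12\cos2TZ+\tfrac12\lambda^2\cos2sZ+\lambda\cos(T+s)Z+\lambda\cos(T-s)Z .$$

Suppose first that $s=T/2$, and take $\lambda=1$. With $m=E\cos sZ$, we have $EG_x^2\le1+m+2r$ and $(EG_x)^2\ge m^2-2r$. So $\operatorname{Var}G_x\le\frac54+4r$. The left side of (7) is at least $2-r^2-\kappa^2$.

Suppose next that $s<T/2$, and take $\lambda=\frac12$. Then $|\phi(s)|=r$, and $|\phi|\le\kappa$ on $[s,\infty)$. So $\operatorname{Var}G_x\le\frac58(1+\kappa)+r$. The left side of (7) equals $\frac32(1-r^2)$.

In both cases the bounds depend only on $r$. Apply Lemma 5 in (7), let $n\to\infty$, and then let $\varepsilon$ and $r$ tend to zero. We obtain
$$\liminf_{n\to\infty}\sqrt n\,L_n\ge\sqrt{\frac2\pi}\,\min\Big(\frac{7/4}{\sqrt{5/4}},\frac{3/2}{\sqrt{15/16}}\Big)=\sqrt{\frac{24}{5\pi}} .$$

For the upper bound we use a superkernel (see Devroye, 1992) and the density of Bohman (1960),
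$$f(x)=\frac{4\pi\cos^2(x/2)}{(\pi^2-x^2)^2}.$$
Its characteristic function is $\phi(t)=(1-|t|)\cos\pi t+\pi^{-1}\sin\pi|t|$ for $|t|\le1$, and zero elsewhere. Its mean is zero and its variance is $\pi^2$. Take $h=1$, and let $K$ be the integrable kernel whose Fourier transform is $1$ on $[-1,1]$, zero outside $[-\frac43,\frac43]$, and linear in between. Then $K*f=f$, so $f_n(x)$ is unbiased, with variance $\sigma^2(x)/n$, where $\sigma^2=K^2*f-f^2$. Parseval's identity gives
$$\int K^2=\frac{10}{9\pi},\quad\int x^2K^2=\frac3\pi,\quad\int f^2=\frac1\pi\Big(\frac16+\frac5{4\pi^2}\Big),\quad\int x^2f^2=\frac1\pi\Big(\frac{\pi^2}6-\frac14\Big).$$
Consequently
$$V_0=\int\sigma^2=\frac1\pi\Big(\frac{17}{18}-\frac5{4\pi^2}\Big),\qquad V_2=\int x^2\sigma^2=\frac1\pi\Big(\frac{13}4+\frac{17\pi^2}{18}\Big),$$
and $V_0V_2<1.042$. The Cauchy–Schwarz inequality with the weight $x^2+V_2/V_0$ gives Carlson's inequality $\int\sigma\le\sqrt{2\pi}\,(V_0V_2)^{1/4}$. Finally, $\sqrt n\,E|f_n(x)-f(x)|$ is at most $\sigma(x)$, and it tends to $\sqrt{2/\pi}\,\sigma(x)$ by the central limit theorem. By dominated convergence,
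$$\lim_{n\to\infty}\sqrt n\,J_n=\sqrt{\frac2\pi}\int\sigma\le2(V_0V_2)^{1/4}<2.03.\qquad\square$$

## References

Berend, D. and A. Kontorovich (2013), A sharp estimate of the binomial mean absolute deviation with applications, *Statist. Probab. Lett.* **83**, 1254–1259.

Boas, R.P. and M. Kac (1945), Inequalities for Fourier transforms of positive functions, *Duke Math. J.* **12**, 189–206.

Bohman, H. (1960), Approximate Fourier analysis of distribution functions, *Ark. Mat.* **4**, 99–157.

Chacón, J.E., J. Montanero and A.G. Nogales (2007), A note on kernel density estimation at a parametric rate, *J. Nonparametr. Statist.* **19**, 13–21.

Devroye, L. (1988), Asymptotic performance bounds for the kernel estimate, *Ann. Statist.* **16**, 1162–1179.

Devroye, L. (1989), A universal lower bound for the kernel estimate, *Statist. Probab. Lett.* **8**, 419–423.

Devroye, L. (1992), A note on the usefulness of superkernels in density estimation, *Ann. Statist.* **20**, 2037–2056.

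Devroye, L. and L. Györfi (1985), *Nonparametric Density Estimation: The $L_1$ View* (Wiley, New York).

Devroye, L. and C.S. Penrod (1984), Distribution-free lower bounds in density estimation, *Ann. Statist.* **12**, 1250–1262.

Mattner, L. (2003), Mean absolute deviations of sample means and minimally concentrated binomials, *Ann. Probab.* **31**, 914–925.

Parzen, E. (1962), On estimation of a probability density function and mode, *Ann. Math. Statist.* **33**, 1065–1076.

Rosenblatt, M. (1956), Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.* **27**, 832–837.

Watson, G.S. and M.R. Leadbetter (1963), On the estimation of the probability density, I, *Ann. Math. Statist.* **34**, 480–491.
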